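\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{infTheorem}{Informal Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PO}{\mathsf{P}_\Omega}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{\emph{#1:}}}

\begin{document}
\title{Differentially Private Matrix Completion in One Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Jain, Thakkar and Thakurta (ICML 2018): a preference matrix with bounded entries and small nuclear norm can be completed under user-level joint differential privacy. Their proof analyzes many rounds of a noisy Frank-Wolfe method and then appeals to uniform convergence over low-rank matrices. We publish one noisy Gram matrix and let each user project onto its leading eigenvectors. The analysis consists of Pythagoras' theorem and two standard bounds on the norm of a random matrix. It yields their error bound for all values of the parameters. With $n$ items and $\sqrt n$ ratings per user, it needs $\omega(n)$ users in place of $\omega(n^{5/4})$. Separately, we give a brief derivation of their guarantees for the Frank-Wolfe iterates, after correcting the step size.
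\end{abstract}

\section{Introduction}

A recommendation system sees a few ratings from each of $m$ users and has to predict how each of them would rate all $n$ items. This is possible when the matrix of preferences is close to low rank, because the ratings of one user then carry information about those of another. For the same reason, the predictions sent to one user may disclose the ratings of another.

Jain, Thakkar and Thakurta \cite{JTT} were the first to prove that accurate predictions are compatible with differential privacy (DP) for each user's entire record. Their argument starts from a convergence theorem for Frank-Wolfe with an inexact oracle. Four further lemmas control a noisy eigenvalue, a noisy eigenvector, the resulting oracle error, and a projection of the iterates. The privacy loss is composed over the rounds, and the generalization bound of \cite{SS} carries the result to the unseen entries.

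We ask: \emph{Can the same guarantee be proved without an optimization method and without uniform convergence?} We show that it can, and that the shorter proof gives a better bound.

\mypar{Notion and granularity of privacy} We keep the model of \cite{JTT}, which is user-level \emph{joint} DP \cite{KPRU}. A user's predictions may depend freely on her own record. The predictions of everyone else, taken together, must be insensitive to replacing that record.

\subsection{Problem definition: Matrix completion}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The hidden matrix is $Y^*\in[-1,1]^{m\times n}$, where $m\ge n\ge2$ and $\|Y^*\|_*\le k$. We see $\PO(Y^*)$, which agrees with $Y^*$ on a set $\Omega$ of $N=pmn$ cells and is zero elsewhere. We call $\Omega$ \emph{random} in either of two cases: it is a uniformly random set of $N$ cells, or each user independently reveals a uniformly random set of $pn$ items. The generalization error and the empirical risk of an estimate $Y$ are
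\[
F(Y)=\frac{\|Y-Y^*\|_F^2}{mn},\qquad
\widehat F(Y)=\frac{\|\PO(Y-Y^*)\|_F^2}{2N}.
\]
As in \cite{JTT}, the algorithm is given a bound $L>0$ on the Euclidean norms of the rows of $\PO(Y^*)$. The parameters $m,n,N,k,L$ are public.

\subsubsection{Our contributions}

The main result of \cite{JTT} is their Informal Theorem 1.1, made quantitative in their Corollary 3.1. We prove the quantitative bound as Corollary~\ref{cor:jtt} below. The informal statement improves as follows.

\begin{infTheorem}[Corresponds to Theorem~\ref{thm:util}]\label{thm:inf}
Fix $\epsilon$ and $\delta$, and let $n\to\infty$. If $\|Y^*\|_*=O(\sqrt{mn})$ and every user rates $\sqrt n$ random items, then a one-round $(\epsilon,\delta)$-joint DP algorithm achieves $F(Y)=o(1)$ whenever $m=\omega(n)$.
\end{infTheorem}

The proof rests on two observations.

\mypar{Sampling is also noise} The observed matrix equals $pY^*$ plus an error of small spectral norm. The noise added for privacy has small spectral norm too. A single threshold, placed above both, lets us compare the output directly with $Y^*$. The empirical risk never enters.

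\mypar{The subspace need not be recovered} We never show that the directions we keep are close to singular vectors of $Y^*$. It suffices that $Y^*$ is large on the kept directions and small on the others. The nuclear norm then pays for both the noise kept and the signal discarded. No spectral gap or incoherence is involved.

\mypar{Frank-Wolfe iterates} On the way to their main result, the authors of \cite{JTT} bound the empirical risk of their algorithm for arbitrary $\Omega$ (their Theorem 3.2). Our proof bypasses this step. So that it is not lost, Appendix~\ref{app:fw} proves that bound by one telescoping sum, and deduces the generalization bound for their algorithm as well. Its step size has to be changed from $1/T$ to $1/t$, for a reason given there. The rest of the paper does not use that appendix.

\subsection{Comparison to prior work}

Table~\ref{tab} compares the guarantees. The design of publishing a noisy item covariance matrix and predicting locally goes back to McSherry and Mironov \cite{MM}. Dwork, Talwar, Thakurta and Zhang \cite{DTTZ} analyzed this release for PCA, including gap-free bounds on the variance captured.

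The closest algorithm to ours is the private SVD method in Appendix B of \cite{JTT}. It keeps a prescribed number of eigenvectors, whereas we keep those above a threshold. Its analysis uses subspace perturbation, so it needs exact low rank, incoherence and a bound on the condition number, and does not give the main theorem. Chien et al.\ \cite{CJK} obtain faster rates under assumptions of that kind by private alternating least squares. Wang, Zhao and Kolar \cite{WZK} treat low-rank matrices by nonconvex factorization. For the full nuclear-norm class, we know of no earlier proof other than that of \cite{JTT}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Algorithm}&\textbf{Further assumptions}&\textbf{Releases}&\textbf{Users}\\
\hline
Private Frank-Wolfe \cite{JTT}&none&$\sqrt n$&$\omega(n^{5/4})$\\
Private SVD \cite{JTT}&low rank, incoherent, well conditioned&$1$&$\omega(n)$\\
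Private thresholding (this paper)&none&$1$&$\omega(n)$\\
\hline
\end{tabular}
\caption{Requirements for error $o(1)$ in the setting of Informal Theorem~\ref{thm:inf}. The first two rows suppress logarithmic factors.}\label{tab}
\end{table}

\emph{Non-private thresholding.} Cutting the spectrum at the noise level and charging the error to the nuclear norm is the idea behind Chatterjee's universal singular value thresholding \cite{Cha}; see also \cite{KLT}. Our Lemma~\ref{lem:thr} is modelled on his Lemma 3.5. That lemma truncates the exact SVD of the data, which we cannot publish. Our version uses only two inequalities on a quadratic form, and these survive the addition of noise to the Gram matrix.

\section{Background: Notions of privacy}

The record of a user consists of the items she rated and her ratings of them. Two datasets are \emph{$i$-neighbors} if they differ only in the record of user $i$.

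\begin{definition}[Standard and joint differential privacy \cite{DMNS,KPRU}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
\[
\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta
\]
for all $i$, all $i$-neighbors $D,D'$ and all events $S$. An algorithm with one output per user is $(\epsilon,\delta)$-joint DP if this inequality holds once the output of user $i$ is deleted.
\end{definition}

Suppose that a DP message is published, and that each user computes her output from that message and her own record. The result is joint DP, since the outputs of the users other than $i$ are a post-processing of the message that does not involve record $i$. This is the billboard lemma of \cite{HHRRW}. Following \cite{JTT}, we assume $0<\epsilon\le2\log(1/\delta)$ throughout.

\section{Private matrix completion via thresholding}

Let $\mathcal G(\sigma)$ be the law of $(G+G^\top)/2$, where $G$ is $n\times n$ with independent $\mathcal N(0,\sigma^2)$ entries.

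\mypar{Algorithmic idea} The levels of the privacy noise and the sampling noise are, respectively,
\[
\nu=\frac{L\,(n\log(1/\delta))^{1/4}}{\sqrt\epsilon}
\qquad\text{and}\qquad
\zeta=C_0\left(\sqrt{pm\log n}+\log n\right),
\]
where $C_0$ is the universal constant of Lemma~\ref{lem:samp}. Algorithm~\ref{alg} keeps the directions in which the data stand out above both.

\begin{algorithm}[h]
\caption{Private thresholding}\label{alg}
Set $\sigma=3L^2\sqrt{\log(1/\delta)}/\epsilon$ and $\tau=8\nu+10\zeta$. Let $X$ be $\PO(Y^*)$, with any row of norm above $L$ scaled down to norm $L$.

\smallskip
\textbf{Global component:} Publish $W=X^\top X+E$, where $E\sim\mathcal G(\sigma)$. Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $W$ with eigenvalue greater than $5\tau^2$.

\smallskip
\textbf{Local component:} User $i$ outputs the row $Y_i=X_i\Pi/p$.
\end{algorithm}

\subsection{Privacy and utility analysis}

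\begin{theorem}[Privacy]\label{thm:priv}
For arbitrary user records, Algorithm~\ref{alg} is $(\epsilon,\delta)$-joint DP.
\end{theorem}

\begin{theorem}[Utility]\label{thm:util}
Let $Y^*\in[-1,1]^{m\times n}$ satisfy $\|Y^*\|_*\le k$, and let $\Omega$ be random. Suppose that all rows of $\PO(Y^*)$ have norm at most $L$; it is enough that this hold with probability $9/10$. Then, with probability at least $2/3$, the output of Algorithm~\ref{alg} satisfies
\[
F(Y)\le\frac{5k\tau}{N}
=O\left(\frac kN\left(\frac{L\,(n\log(1/\delta))^{1/4}}{\sqrt\epsilon}+\sqrt{pm\log n}+\log n\right)\right).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:proofs}. The first is one use of the Gaussian mechanism. The second is a deterministic inequality, applied on the event that both noise matrices have small spectral norm.

\begin{remark}
Let $k=O(\sqrt{mn})$, and let each user rate $d\ge\log n$ random items. (A user with more ratings can discard the surplus at random.) Then $L=\sqrt d$ is always valid, and Theorem~\ref{thm:util} reads
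\[
F(Y)=O\left(\sqrt{\frac{n^{3/2}\sqrt{\log(1/\delta)}}{\epsilon\,m\,d}}+\sqrt{\frac{\log n}{d}}\right).
\]
For $d=\sqrt n$, this tends to zero once $m=\omega(n\sqrt{\log(1/\delta)}/\epsilon)$, which proves Informal Theorem~\ref{thm:inf}. For constant $\epsilon$, the range $m=\omega(n^{5/4})$ is covered even when $\delta=1/\mathrm{poly}(m)$.
\end{remark}

\subsubsection{Recovering the original generalization guarantee}

Set $T_0=k^{4/3}/(N(m+n))^{1/3}$, the number of rounds used in \cite{JTT}, and $b=k\sqrt{m+n}/N$.

\begin{corollary}[The bound of {\cite[Corollary 3.1]{JTT}}]\label{cor:jtt}
Assume the hypotheses of Theorem~\ref{thm:util}. Output $Y=0$ if $T_0<1$ or $b>1$, and run Algorithm~\ref{alg} otherwise. This is $(\epsilon,\delta)$-joint DP, and with probability at least $2/3$,
\begin{equation}\label{eq:jtt}
F(Y)=\tilde O\left(\frac{k^{4/3}Ln^{1/4}}{\sqrt{\epsilon N^{13/6}(m+n)^{1/6}}}+\left(\frac{k\sqrt{m+n}}{N}\right)^{2/3}\right),
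\end{equation}
where $\tilde O$ suppresses factors polylogarithmic in $m$, $n$ and $1/\delta$.
\end{corollary}

\begin{proof}
The choice of case uses only public parameters. The two terms in \eqref{eq:jtt} are $T_0^{1/4}kLn^{1/4}/(N\sqrt\epsilon)$ and $b^{2/3}=k^2/(NT_0)$. If $T_0<1$ or $b>1$, then $F(0)\le\min\{k^2/N,1\}\le b^{2/3}$. Otherwise apply Theorem~\ref{thm:util}. Since $T_0\ge1$, the first term absorbs $k\nu/N$. Since $b\le1$, the second absorbs $k\zeta/N=O(b\log n)$.
\end{proof}

\begin{remark}
The normalization $|Y^*_{ij}|\le1$ is stated in the informal theorem of \cite{JTT} and left implicit in their corollary. It cannot be dropped. Take $n=2$, $N=m$, and independent uniformly random entries $\pm m^{3/10}$. The unseen entries force any algorithm to have error $\Omega(m^{3/5})$, while the right side of \eqref{eq:jtt} is $\tilde O(m^{1/5})$.
\end{remark}

\section{Future directions}

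The sampling term $k\sqrt{pm}/N$ is the non-private minimax rate identified in \cite{Cha}. We do not know whether the privacy term $k\nu/N$ is also optimal. It would also be useful to have a one-round method for an unknown, non-uniform sampling distribution.

\appendix

\section{Proofs and existing results}\label{app:proofs}

\subsection{Existing results}

We use three general facts.

\begin{fact}[Gaussian mechanism {\cite[Proposition 1.3, Lemmas 2.3 and 2.5]{BS}}]\label{f:dp}
Suppose that $T$ adaptively chosen queries, each of $\ell_2$-sensitivity at most $\Delta$, are answered with independent $\mathcal N(0,\sigma^2)$ noise in every coordinate. The answers are $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, where $\rho=T\Delta^2/(2\sigma^2)$.
\end{fact}

\begin{fact}[Gaussian matrices {\cite[Theorem II.13]{DS}}]\label{f:gauss}
An $n\times n$ matrix $G$ with independent $\mathcal N(0,\sigma^2)$ entries has $\E\|G\|\le2\sigma\sqrt n$, and $\Pr[\|G\|>\sigma(2\sqrt n+u)]\le e^{-u^2/2}$ for $u\ge0$. By the triangle inequality, the same bounds hold for $E\sim\mathcal G(\sigma)$.
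\end{fact}

\begin{fact}[Matrix Bernstein {\cite[Corollary 7.3.2]{Tro}}]\label{f:bern}
Let $S_a$ be finitely many independent, mean-zero $m\times n$ matrices with $\|S_a\|\le B$, $\sum_a\E S_aS_a^\top\preceq v_1I$ and $\sum_a\E S_a^\top S_a\preceq v_2I$. Put $v=\max\{v_1,v_2\}$ and $D=(mv_1+nv_2)/v$. For a universal constant $C$,
\[
\E\Big\|\sum_aS_a\Big\|\le C\left(\sqrt{v\log(1+D)}+B\log(1+D)\right).
\]
\end{fact}

\subsection{Proof of privacy}\label{app:priv}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
For vectors $x,y$ of norm at most $L$,
\[
\|xx^\top-yy^\top\|_F^2=\|x\|^4+\|y\|^4-2\langle x,y\rangle^2\le2L^4 .
\]
So Fact~\ref{f:dp} applies to $X^\top X+G$ with $\rho=\epsilon^2/(9\log(1/\delta))$, and $\rho+2\sqrt{\rho\log(1/\delta)}\le 2\epsilon/9+2\epsilon/3<\epsilon$. Its symmetrization $W$ is therefore $(\epsilon,\delta)$-DP. Each $Y_i$ depends only on $W$ and record $i$.
\end{proof}

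\subsection{Proof of utility}

\begin{lemma}[Thresholding]\label{lem:thr}
Let $X=M+Z$ and $W=X^\top X+E$, where $E$ is symmetric, $\|Z\|\le\tau$ and $\|E\|\le\tau^2$. Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $W$ with eigenvalue greater than $5\tau^2$. Then $\|X\Pi-M\|_F^2\le5\tau\|M\|_*$.
\end{lemma}

\begin{proof}
For every unit vector $v$, the number $\|Xv\|^2$ is within $\tau^2$ of $v^\top Wv$, and $\|Mv\|$ is within $\tau$ of $\|Xv\|$.

If $v$ is in the range of $\Pi$, then $\|Xv\|\ge2\tau$, so $\|Mv\|\ge\tau$. By the min-max principle, $M$ has at least $r=\operatorname{rank}\Pi$ singular values of size $\tau$ or more. Hence $r\tau\le\|M\|_*$, and
\[
\|Z\Pi\|_F^2\le r\tau^2\le\tau\|M\|_*.
\]
If $v$ is in the kernel of $\Pi$, then $\|Xv\|\le\sqrt6\,\tau$, so $\|Mv\|\le4\tau$. Hence
\[
\|M(I-\Pi)\|_F^2=\langle M,M(I-\Pi)\rangle\le\|M\|_*\,\|M(I-\Pi)\|\le4\tau\|M\|_*.
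\]
Finally, $X\Pi-M=Z\Pi-M(I-\Pi)$. These two terms are orthogonal, so their squared norms add.
\end{proof}

The next lemma is a standard use of matrix Bernstein. The passage to independent draws is Hoeffding's \cite{Hoe}; see \cite{GN} for matrices.

\begin{lemma}[Sampling]\label{lem:samp}
If $C_0$ is a large enough universal constant and $\Omega$ is random, then $\E\|\PO(Y^*)-pY^*\|\le\zeta$.
\end{lemma}

\begin{proof}
In both sampling models, $\Omega$ takes a uniformly random fraction $p$ of each \emph{block}, where a block is either the whole matrix or a row. Generate $\Omega$ as follows. From each block, draw the required number of cells independently with replacement. Then make up for repetitions with uniformly random unused cells of that block. Call the independent draws $\omega_1,\dots,\omega_N$, and put $A_a=\mathsf P_{\{\omega_a\}}(Y^*)$.

Given $\Omega$, each of its cells was drawn once on average, by symmetry. Thus $\PO(Y^*)=\E[\sum_aA_a\mid\Omega]$. Also $\sum_a\E A_a=pY^*$, so Jensen's inequality gives
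\[
\E\|\PO(Y^*)-pY^*\|\le\E\Big\|\sum_a(A_a-\E A_a)\Big\|.
\]
The summands have norm at most $2$. The matrices $\sum_a\E A_aA_a^\top$ and $\sum_a\E A_a^\top A_a$ are diagonal, with entries at most $pn$ and $pm$ respectively. Centering only decreases them in the semidefinite order. Now apply Fact~\ref{f:bern} with $v=pm$ and $D=2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:util}]
Put $M=pY^*$ and $Z=\PO(Y^*)-M$. Fact~\ref{f:gauss} gives $\E\|E\|\le6\nu^2\le\tau^2/10$, and Lemma~\ref{lem:samp} gives $\E\|Z\|\le\tau/10$. By Markov's inequality and a union bound, with probability at least $7/10$ we have $\|E\|\le\tau^2$, $\|Z\|\le\tau$ and $X=\PO(Y^*)$. On this event, Lemma~\ref{lem:thr} gives
\[
F(Y)=\frac{\|X\Pi-M\|_F^2}{p^2mn}\le\frac{5\tau pk}{p^2mn}=\frac{5k\tau}{N}.\qedhere
\]
\end{proof}

\section{Frank-Wolfe algorithm}\label{app:fw}

The proof of the main theorem is complete. This appendix concerns the particular iterates of \cite[Algorithm 1]{JTT}.

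\mypar{The step size} That algorithm starts at zero and takes $T$ steps of size $1/T$. Its rank-one terms then have total weight $1-(1-1/T)^T$, which is at most $3/4$ for $T\ge2$. For a fully observed rank-one $Y^*$ with $\|Y^*\|_*=k$, the Frobenius error is thus at least $k/4$ however large $T$ is, even without noise. (The proof of \cite[Theorem A.1]{JTT} drops the contribution of the initial error.) We use the classical step $1/t$ instead. We also symmetrize the noise and write the padding of the eigenvalue in a more convenient form.

\begin{algorithm}[h]
\caption{Private Frank-Wolfe of \cite{JTT}, with step $1/t$}\label{alg:fw}
Given $T\ge1$ and $u\ge0$, set $\sigma=12L^2\sqrt{T\log(1/\delta)}/\epsilon$ and $\theta=\sqrt{\sigma(2\sqrt n+u)}$. Let $X$ be as in Algorithm~\ref{alg}, and let $Y^{(0)}=0$. For $t=1,\dots,T$:

\smallskip
\textbf{Global component:} With $R=X-\PO(Y^{(t-1)})$, publish $R^\top R+E$ for a fresh $E\sim\mathcal G(\sigma)$. Let $\lambda$ be its largest eigenvalue and $v$ a corresponding unit eigenvector. Put $\lambda_+=\max\{\lambda,0\}$ and $\mu=\sqrt{\lambda_++\theta^2}$.

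\smallskip
\textbf{Local component:} With $H=(k/\mu)Rvv^\top$, user $i$ forms row $i$ of $(1-\frac1t)Y^{(t-1)}+\frac1tH$. If its observed part has norm above $L$, she scales the row so that this norm equals $L$. The result is $Y_i^{(t)}$.
\end{algorithm}

\begin{theorem}[Empirical risk]\label{thm:fw}
Algorithm~\ref{alg:fw} is $(\epsilon,\delta)$-joint DP. Let $\Omega$ be arbitrary, and let $Y^*$ be any real matrix with $\|Y^*\|_*\le k$ such that the rows of $\PO(Y^*)$ have norm at most $L$. Then
\[
\E\,\widehat F(Y^{(T)})\le\frac{3k^2}{NT}+\frac{k\theta}{N}.
\]
Moreover, $Y^{(T)}$ has rank at most $T$, and $\|Y^{(T)}\|_*\le k$ with probability at least $1-Te^{-u^2/2}$.
\end{theorem}

\begin{proof}
Given the earlier releases, row $i$ of $R$ depends only on record $i$ and has norm at most $2L$. Privacy follows as in Appendix~\ref{app:priv}, with the same $\rho$.

For the risk we follow the usual greedy approximation argument (cf.\ \cite{Jon}). Fix a round and put $\eta=\|E\|$, so that $\E\eta\le\theta^2$. We have $\lambda_+-\eta\le\|Rv\|^2\le\|R\|^2\le\lambda_++\eta$. Using $\mu\|R\|\le(\mu^2+\|R\|^2)/2$ and $\mu\ge\theta$, we get
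\[
\langle R,Y^*-H\rangle\le\frac k\mu\left(\mu\|R\|-\|Rv\|^2\right)\le\frac{k(\theta^2+3\eta)}{2\theta},
\qquad
\|H\|_*^2=\|H\|_F^2\le k^2\max\Big\{1,\frac{\eta}{\theta^2}\Big\}.
\]
Hence $\E\langle R,Y^*-H\rangle\le2k\theta$ and $\E\|Y^*-H\|_F^2\le2k^2+2\E\|H\|_F^2\le6k^2$.

Before scaling, the new residual is $\big((t-1)R+\PO(Y^*-H)\big)/t$. Scaling projects the observed part of row $i$ onto a ball containing $X_i$, so it cannot increase the norm of the residual. Since $R$ is supported on $\Omega$, the numbers $a_t=t^2\,\E\|X-\PO(Y^{(t)})\|_F^2$ satisfy
\[
a_t\le a_{t-1}+4(t-1)k\theta+6k^2,\qquad a_0=0.
\]
Summing gives $a_T\le2T^2k\theta+6Tk^2$. Dividing by $2NT^2$ gives the risk bound.

Scaling rows down increases neither rank nor nuclear norm. Each $H$ has rank at most one, and $\|H\|_*\le k$ unless $\eta>\theta^2$. Fact~\ref{f:gauss} and a union bound finish the proof.
\end{proof}

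For $u=0$ we have $\theta\le5T^{1/4}\nu$. Markov's inequality then gives the bound of \cite[Theorem 3.2]{JTT} for every $T$, without its factor $\sqrt{\log n}$. If $k\ge\nu$, taking $T=\lceil(k/\nu)^{4/5}\rceil$ gives their optimized bound $O(k^{6/5}\nu^{4/5}/N)$. If $k<\nu$, the zero matrix already meets it.

\begin{corollary}[Generalization error]
Assume the hypotheses of Theorem~\ref{thm:util}, with $\Omega$ a uniformly random set of $N$ cells. Run Algorithm~\ref{alg:fw} with $T=\Theta(T_0)$ and $u=\sqrt{2\log(20T)}$, and truncate the entries of its output to $[-1,1]$. The result satisfies \eqref{eq:jtt} with probability at least $2/3$.
\end{corollary}

\begin{proof}
Write $\bar Y$ for the truncation of $Y$. The loss $\ell_\omega(Y)=(\bar Y_\omega-Y^*_\omega)^2$ is $4$-Lipschitz in $Y_\omega$. Put
\[
\Gamma=\sup_{\|Y\|_*\le k}\Big(NF(\bar Y)-\sum_{\omega\in\Omega}\ell_\omega(Y)\Big).
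\]
Taking $Y=Y^*$ shows that $\Gamma\ge0$. As in Lemma~\ref{lem:samp}, replacing $\Omega$ by the independent draws $\omega_a=(i_a,j_a)$ can only increase $\E\Gamma$. For such draws, symmetrization and contraction \cite[Lemmas 26.2 and 26.9]{SB} bound the expected supremum by twice the Lipschitz constant times $\E\sup_Y\sum_as_aY_{\omega_a}$, where the $s_a$ are independent uniform signs. So, by Fact~\ref{f:bern} with the parameters of Lemma~\ref{lem:samp},
\[
\E\Gamma\le8k\,\E\Big\|\sum_as_ae_{i_a}e_{j_a}^\top\Big\|\le8k\zeta .
\]
Whenever $\|Y\|_*\le k$, we have $F(\bar Y)\le2\widehat F(Y)+\Gamma/N$. Apply Theorem~\ref{thm:fw} on the event that the row bound holds, and use Markov's inequality twice at level $1/20$. With probability at least $1-\frac1{10}-\frac3{20}$,
\[
F(\bar Y^{(T)})=O\left(\frac{k^2}{NT}+\frac{k\theta}{N}+\frac{k\zeta}{N}\right).
\]
If $b\le1$, then $T_0\le N$ and this is $\tilde O(b^{2/3}+T_0^{1/4}k\nu/N)$, which is \eqref{eq:jtt}. If $b>1$, then \eqref{eq:jtt} follows from $F(\bar Y^{(T)})\le4$.
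\end{proof}

\end{document}
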